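# Concentration of Node-Based Verification-Based Algorithms over All Iterations and All Signal Densities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Node-based verification-based (NB-VB) algorithms recover a sparse signal of length $n$ by iterating simple rules on a sparse sensing graph. They are known to follow density evolution for any fixed number $\ell$ of iterations, with constants that grow exponentially in $\ell$. In this paper, we remove the dependence on $\ell$. With probability at least $1-2e^{-\epsilon^2n/\mu}$, the whole trajectory of the decoder lies, up to $\epsilon$, between the density evolution curves at signal densities $\alpha-\epsilon$ and $\alpha+\epsilon$. The constant $\mu$ depends only on the node degrees. No stability assumption is made, and the bound holds at the success threshold itself, where the shift in density is unavoidable. The analysis covers the Genie, LM, SBB and XH algorithms and reduces their density evolution to a scalar recursion. It shows that exact recovery has a transition window of width $\Theta(n^{-1/2})$. It also proves, for SBB, a conjecture of Eftekhari, Heidarzadeh, Banihashemi and Lambadaris on the equal check nodes rule.

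## I. Introduction

In noiseless compressed sensing, a sparse vector in $\mathbb R^n$ is to be reconstructed from $m<n$ linear measurements. For sparse sensing matrices, verification-based (VB) algorithms [1]–[3] do this at very low cost. They detect signal elements whose values are forced by the measurements, subtract these elements, and repeat.

Eftekhari, Heidarzadeh, Banihashemi and Lambadaris [4] developed density evolution for the node-based versions of these algorithms. Let $\beta^{(\ell)}$ be the fraction of signal elements that are nonzero and unverified when iteration $\ell$ begins, and let $\alpha^{(\ell)}$ be the corresponding probability on a cycle-free graph. Their concentration theorem [4, Theorem 2] gives, for fixed $\ell$ and large $n$,
$$\Pr\big[|\beta^{(\ell)}-\alpha^{(\ell)}|>\epsilon\big]\le 2e^{-\epsilon^2n/\mu(\ell)}. \tag{1}$$
Even for the simplest algorithm, the constant obtained is $\mu(\ell)=8(d_v+1)d_v^{2\ell}$, where $d_v$ is the variable node degree. The bound is therefore void after $O(\log n)$ iterations. An actual decoder runs until it stalls, and (1) does not exclude that it eventually succeeds above the predicted threshold.

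The goal of this work is a bound that covers the entire run at every signal density. Such a bound cannot have the form (1), since at the threshold the decoder both succeeds and fails with probability bounded away from zero. We show that a shift of the density by $\epsilon$ is the only correction needed.

The proof has two parts. We first expose the graph in the order in which the decoder uses it, and show that the decoder obeys the density evolution recursion with a one-step error that does not grow with $\ell$. We then show that a small change of density absorbs all these errors at once.

Section II describes the ensembles and earlier work, and Section III the algorithms. Section IV contains the main results. Section V treats unweighted graphs, and Section VI gives a numerical example. The detailed calculations are in Appendices I–IV.

## II. Background

### A. Ensembles of Sensing Graphs and Signals

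Fix $d_v,d_c\ge3$. For XH we assume $d_v\ge4$, as in the tables of [4]. Write
$$d=d_v-1,\qquad r=d_c-1,\qquad N=nd_v=md_c.$$
The sensing graph is uniform among the simple bipartite graphs with $n$ variable nodes of degree $d_v$ and $m$ check nodes of degree $d_c$. Except in Section V, the edge weights are i.i.d. with a continuous law. The signal elements are i.i.d., and each is nonzero with probability $\alpha$, the *density factor*. The graph, weights and signal are independent.

In the *configuration model*, the $N$ variable sockets are matched uniformly to the $N$ check sockets. Conditioning on simplicity gives our ensemble, and the probability of simplicity tends to $e^{-dr/2}$ [5]. Upper bounds on probabilities thus transfer to our ensemble at the cost of a constant factor.

Throughout, the positive constants $c,C$ and those implicit in $O(\cdot)$ depend only on $d_v,d_c$. We write $a_+=\max(a,0)$.

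### B. Previous Work

VB decoding was introduced by Luby and Mitzenmacher [1]. The algorithms SBB and XH come from [2] and [3]. Zhang and Pfister [6] observed that node-based decoding can outperform its message-based counterpart. They analyzed a serial node-based decoder by differential equations. The analysis in [4] follows the parallel decoder through $O(d_v+d_c^2)$ coupled quantities, and [7] extends it to irregular graphs. The proof of (1) adapts that of Richardson and Urbanke [8].

Unbounded numbers of iterations have been studied for other processes. Korada and Urbanke [9] give conditions under which the block length and iteration limits commute below threshold. Cooley, Lee and Ravelomanana [10] show that Warning Propagation changes few messages after boundedly many rounds, provided that its limit is stable. Gao and Molloy [11] bound the number of rounds of parallel hypergraph stripping near the core threshold.

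For the erasure channel, which corresponds to the Genie, Amraoui, Montanari, Richardson and Urbanke [12] prove a Gaussian scaling law for the block error probability. For that algorithm, their result describes the transition window more precisely than Corollary 1 below. To our knowledge, no bound of the form of Theorem 1 was known for any of the four algorithms, and the width of the window was not known for LM or SBB.

Exposing one edge at a time during peeling is standard; see [13] and [14]. The new ingredients here are a statistic that captures the memory of SBB (Appendix I) and the comparison in Lemma 3.

## III. VB Algorithms and Verification Rules

Verified elements are subtracted from the measurements and removed from the graph. Three rules are used.

- A check of value zero verifies its neighbors as zero (ZCN).
- A check of degree one determines its neighbor (D1CN).
- A variable node is verified if sufficiently many of its checks, after division by the edge weights, propose the same value.

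Iteration $0$ applies ZCN. Every later iteration first applies, in parallel, those of the other two rules that the algorithm uses, and then applies ZCN. The Genie knows the support in advance.

For $\ell\ge1$, let $\mathcal K_\ell$ and $\Delta_\ell$ be the sets of unverified nonzero and zero nodes at the beginning of iteration $\ell$. Thus $\mathcal K_1$ is the support and $\beta^{(\ell)}=|\mathcal K_\ell|/n$. An edge from a check $c$ to $\mathcal K_\ell$ is *lone* if it is the only edge from $c$ to $\mathcal K_\ell$. It is *pendant* if it is the only edge from $c$ to $\mathcal K_\ell\cup\Delta_\ell$.

An accidental zero or equality requires the weights to satisfy one of finitely many nontrivial polynomial equations, which has probability zero. The algorithms therefore have the following form almost surely (compare [4, Theorems 3–5]). A zero node is in $\Delta_\ell$ if and only if each of its checks has a neighbor in $\mathcal K_\ell$. A node of $\mathcal K_\ell$ is verified in iteration $\ell$ according to this table.

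| Algorithm | Condition for verification |
|---|---|
| Genie | at least one lone edge |
| XH | at least $t=\lceil d_v/2\rceil$ lone edges |
| LM | at least one pendant edge |
| SBB | at least one pendant edge, or at least two lone edges |

For the Genie, $\Delta_\ell$ is merely auxiliary. We use this description on multigraphs as well.

For Section V, we also allow a deterministic set $\mathcal B$ of *exceptional* variable nodes. These ignore the rules and are verified at prescribed iterations, or never. The set $\mathcal K_1$ is still the whole support. The ordinary decoder has $\mathcal B=\emptyset$.

## IV. Asymptotic Analysis

### A. Concentration over All Iterations

We now display the density factor in the cycle-free probability $\alpha^{(\ell)}(\alpha)$. Arguments outside $[0,1]$ are replaced by the nearest endpoint.

**Theorem 1.** *There is $\mu=\mu(d_v,d_c)$ such that the following holds for each of the four algorithms, every $n$, every $\alpha\in[0,1]$ and every $\epsilon>0$. With probability at least $1-2e^{-\epsilon^2n/\mu}$,*
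$$\alpha^{(\ell)}(\alpha-\epsilon)-\epsilon\ \le\ \beta^{(\ell)}\ \le\ \alpha^{(\ell)}(\alpha+\epsilon)+\epsilon\qquad\text{for all }\ell\ge1. \tag{2}$$

For fixed $\ell$, the function $\alpha^{(\ell)}(\cdot)$ is Lipschitz, so Theorem 1 implies a bound of the form (1). The order $\epsilon^2n$ of the exponent is optimal, because $n\beta^{(1)}$ is binomial.

### B. Update Rules

Let $\varphi(x)=1-(1-x)^r$. For $k\in\{d,d+1\}$ and $0\le x\le w\le1$, put $H_k(x,w)=\Gamma_k(\varphi(x),\varphi(w))$, where
$$\Gamma_k(p,s)=\begin{cases}p^k&\text{Genie},\\ \sum_{i<t}\binom ki(1-p)^ip^{k-i}&\text{XH},\\ s^k&\text{LM},\\ p^k+k(s-p)p^{k-1}&\text{SBB}.\end{cases}$$
For $0\le x\le\bar x\le1$, define
$$\psi(\alpha,\bar x,x)=\begin{cases}\varphi(x)-r\big(x-\alpha\varphi(\bar x)^d\big)_+(1-\bar x)^{r-1}&\text{SBB},\\ \varphi(x)&\text{otherwise}.\end{cases}$$
To a nonincreasing sequence with $x_0=1$ and $x_1=\alpha$, we associate
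$$\psi_\ell=\psi(\alpha,x_{\ell-1},x_\ell),\qquad w_\ell=x_\ell+(1-\alpha)\psi_\ell^d. \tag{3}$$
The update rules are $a_1=\alpha$ and
$$x_{\ell+1}=\alpha H_d(x_\ell,w_\ell),\qquad a_{\ell+1}=\alpha H_{d+1}(x_\ell,w_\ell),\qquad \ell\ge1. \tag{4}$$

**Theorem 2.** *For all $\ell\ge1$, we have $\alpha^{(\ell)}(\alpha)=a_\ell(\alpha)$.*

For the Genie and LM, (4) is the recursion of [13] and [1], respectively, up to scheduling. For SBB, the subtracted term in $\psi$ expresses the gain of node-based over message-based decoding.

**Lemma 1.**

*(a) $H_k$ is nondecreasing in both arguments, $\varphi(x)^k\le H_k\le\min(1,Cw^2)$, and $|\nabla H_k|\le C\min(w,1-x)$.*

*(b) $\psi$ is Lipschitz and nondecreasing in each argument, and $x^2\le\psi\le\varphi(x)$. Hence $x_\ell\le w_\ell\le\min(1,d_cx_\ell)$.*

*(c) The sequences $x_\ell,a_\ell$ in (4) are nonincreasing in $\ell$. Each term is Lipschitz and nondecreasing in $\alpha$.*

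*Proof.* On $p\le s$, each $\Gamma_k$ is a probability that is at least $p^k$ and has nonnegative partial derivatives. For SBB, $\partial_p\Gamma_k=k(k-1)(s-p)p^{k-2}$. No $\Gamma_k$ has a constant or linear term. Together with $x\le\varphi(x)\le rx$ and $\varphi'(x)\le r(1-x)$, this gives (a).

For (b), only SBB needs an argument. The subtracted term is nonincreasing in $\alpha$ and $\bar x$. Its slope in $x$ is at most $r(1-\bar x)^{r-1}\le\varphi'(x)$. Also,
$$\psi\ge\varphi(x)-rx(1-x)^{r-1}=\Pr[\mathrm{Bin}(r,x)\ge2]\ge x^2.$$

In (c), monotonicity in $\ell$ follows by induction from $x_2\le x_1\le x_0$. Each term is a composition of Lipschitz maps. Monotonicity in $\alpha$ is proved in Appendix IV-A. ∎

### C. Proof of the Concentration Result

A *$\delta$-orbit of density $\alpha$* is a pair of sequences $(x_\ell,b_\ell)$ in $[0,1]$ such that $x_\ell$ is nonincreasing, $x_0=1$, $x_1=b_1=\alpha$, and, for every $\ell\ge1$,
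$$x_\ell\,|x_{\ell+1}-\alpha H_d(x_\ell,w_\ell)|\le\delta,\qquad |b_{\ell+1}-\alpha H_{d+1}(x_\ell,w_\ell)|\le\delta. \tag{5}$$
Here $w_\ell$ is given by (3). The solution $(x_\ell,a_\ell)$ of (4) is a $\delta$-orbit for every $\delta\ge0$.

**Lemma 2.** *Fix $\delta>0$, a support of size $\alpha n$, and an exceptional set with $|\mathcal B|\le c\delta n$. In the configuration model, with probability at least $1-Ce^{-c\delta^2n}$, there is a sequence $(x_\ell)$ such that $(x_\ell,\beta^{(\ell)})$ is a $\delta$-orbit of density $\alpha$.*

**Lemma 3.** *There is $A=A(d_v,d_c)\ge1$ with the following property. If $(x_\ell,b_\ell)$ and $(x'_\ell,b'_\ell)$ are $\delta$-orbits of densities $\alpha$ and $\alpha'\ge\alpha+A\delta$, where $\delta>0$, then $b_\ell\le b'_\ell+C(\alpha'-\alpha)$ for all $\ell$.*

Lemma 2 is proved in Appendices I–III, and Lemma 3 in Appendix IV.

*Proof of Theorems 1 and 2.* We may assume $\epsilon\le1$. Let $\epsilon'$ be a small constant multiple of $\epsilon$, and put $\delta=\epsilon'/(2A)$. By Hoeffding's inequality and Lemma 2, two events hold except with probability $Ce^{-c\epsilon^2n}$. The empirical density $\hat\alpha$ is within $\epsilon'/2$ of $\alpha$, and the decoder yields a $\delta$-orbit of density $\hat\alpha$.

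Compare this orbit with the solutions of (4) at densities $\alpha\pm\epsilon'$. Lemma 3 gives
$$a_\ell(\alpha-\epsilon')-C\epsilon'\le\beta^{(\ell)}\le a_\ell(\alpha+\epsilon')+C\epsilon'\qquad\text{for all }\ell.$$
If a shifted density leaves $[0,1]$, the corresponding bound is trivial, since $a_\ell(0)=0$ and $a_\ell(1)=1$. By Lemma 1(c), we obtain (2) with $a_\ell$ in place of $\alpha^{(\ell)}$. The prefactor can be reduced to $2$ by enlarging $\mu$, because $\min(1,Ce^{-s})\le2e^{-s/\log_2C}$ for $C\ge2$.

Now fix $\ell$. By continuity of $a_\ell$, we have shown that $\mathbb E\beta^{(\ell)}\to a_\ell(\alpha)$. The status of a node at iteration $\ell$ depends on a neighborhood of bounded depth, which is a tree with probability tending to one. Hence also $\mathbb E\beta^{(\ell)}\to\alpha^{(\ell)}(\alpha)$. Both theorems follow. ∎

The same proof shows that Theorem 1 holds with any prescribed exceptional set of size at most $c\epsilon n$.

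### D. The Success Threshold

Put $\alpha^{(\infty)}=\lim_\ell\alpha^{(\ell)}$. As an infimum of continuous nondecreasing functions, it is nondecreasing and right-continuous. Define
$$\alpha^*=\sup\{\alpha:\alpha^{(\infty)}(\alpha)=0\}.$$
Since $x_{\ell+1}\le Cx_\ell^2$ in (4), we have $\alpha^*>0$, and $\lim x_\ell$ is either $0$ or at least $1/C$. By Lemma 1(a), $\alpha^{(\infty)}$ is then either $0$ or at least a constant $c_0>0$. Inequality (18) in Appendix IV shows that $\alpha^*<1$.

**Corollary 1.** *Run the decoder until it stalls, and call it successful if it recovers the signal exactly. Let $\epsilon>0$.*

*(i) If $\alpha\le\alpha^*-\epsilon$, it fails with probability at most $2e^{-c\epsilon^2n}+C/n$.*

*(ii) If $\alpha\ge\alpha^*+\epsilon$, it succeeds with probability at most $2e^{-c\epsilon^2n}$.*

*(iii) If $\alpha=\alpha^*+\lambda/\sqrt n$ with $\lambda$ fixed, the success probability stays bounded away from $0$ and $1$ as $n\to\infty$.*

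*Proof.* For (ii), apply Theorem 1 with $\min(\epsilon,c_0)/2$ and let $\ell\to\infty$.

For (i), we use the usual expansion argument. Let $W=\mathcal K_\infty$ for the Genie and XH, and $W=\mathcal K_\infty\cup\Delta_\infty$ for LM and SBB. Failure implies $W\ne\emptyset$. Counting edges gives $|\Delta_\infty|\le d_c|\mathcal K_\infty|$. So, for a small constant $c_1$, Theorem 1 gives $|W|\le c_1n$ except with probability $2e^{-c\epsilon^2n}$.

Since the decoder has stalled, each node of $W$ has at least three edges to checks that receive two or more edges from $W$. A nonempty $W$ therefore has size $s\ge2$ and at most $k=\lfloor(d_v-3/2)s\rfloor$ neighbors. In the configuration model, the probability that such a set exists is at most
$$\sum_{2\le s\le c_1n}\binom ns\binom mk\Big(\frac km\Big)^{d_vs}\le\sum_{2\le s\le c_1n}\Big(\frac{Cs}{n}\Big)^{s/2}=O(1/n).$$

For (iii), let $E$ be an event determined by the graph and the support. The Cauchy–Schwarz inequality gives
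$$\Pr\nolimits_\alpha[E]\ge\Pr\nolimits_{\alpha'}[E]^2\Big(1+\frac{(\alpha-\alpha')^2}{\alpha(1-\alpha)}\Big)^{-n}. \tag{6}$$
Combine this with (i) and (ii) at $\alpha'=\alpha^*\mp T/\sqrt n$, for a large constant $T$. ∎

We can also determine exactly when the shift in (2) may be dropped.

**Corollary 2.** *Fix $\alpha\in(0,1)$ and let $D_n=\sup_\ell|\beta^{(\ell)}-\alpha^{(\ell)}(\alpha)|$. If $\alpha^{(\infty)}$ is continuous at $\alpha$, then $\Pr[D_n>\epsilon]$ is exponentially small in $n$ for every $\epsilon>0$. Otherwise, and in particular at $\alpha^*$, $D_n$ does not tend to zero in probability.*

*Proof.* Suppose $\alpha^{(\infty)}$ is continuous at $\alpha$. Given $\zeta>0$, choose an interval $[\alpha_-,\alpha_+]$ around $\alpha$ on which it varies by less than $\zeta$. For all large $\ell$, the values of $\alpha^{(\ell)}$ on this interval lie between $\alpha^{(\infty)}(\alpha_-)$ and $\alpha^{(\infty)}(\alpha_+)+\zeta$. The family $(\alpha^{(\ell)})_\ell$ is thus equicontinuous at $\alpha$, and Theorem 1 gives the claim.

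Otherwise, $\alpha^{(\infty)}$ has a jump $J>0$ from the left. Apply Theorem 1 at density $\alpha-2T/\sqrt n$ with $\epsilon=T/\sqrt n$ and $T$ large. With probability at least $1/2$, we have $\lim_\ell\beta^{(\ell)}\le\alpha^{(\infty)}(\alpha)-J+T/\sqrt n$. By (6), this event has probability bounded away from zero at density $\alpha$. ∎

## V. Unweighted Graphs and the Equal Check Nodes Rule

Suppose now that all weights equal one and that the nonzero signal values have a continuous law. The original equal check nodes rule (ECN) considers each maximal class of two or more checks sharing a nonzero value. It verifies as zero every node adjacent to some, but not all, of these checks. If exactly one unverified node is adjacent to all of them, that node receives the common value.

The modified rule (MECN) takes these actions only when such a unique node exists. It was conjectured in [4, Section III-A] that this modification does not change the asymptotic behavior.

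**Theorem 3.** *Consider SBB with unit weights, using either ECN or MECN. With probability tending to one, (2) holds with $\epsilon=Cn^{-1/2}\log n$ and the SBB functions $\alpha^{(\ell)}$ of Theorem 2. For both rules, the success probability tends to $1$ if $\alpha<\alpha^*$ and to $0$ if $\alpha>\alpha^*$.*

*Proof.* Almost surely, distinct subsets of the support have distinct sums. By induction, no false verification occurs, and two checks have equal values exactly when they have the same neighbors in $\mathcal K_\ell$.

Let $\mathcal B$ consist of the variable nodes within distance two of a variable node on a $4$-cycle. The expected number of $4$-cycles is bounded, so $|\mathcal B|\le\log n$ with probability tending to one.

A nonzero node outside $\mathcal B$ is verified by ECN or MECN exactly when it has at least two lone edges. Now suppose that a class of equal checks verifies a zero node $u\notin\mathcal B$. The common nonzero neighbors of the class lie on no $4$-cycle. Hence the class has a unique common neighbor, which is verified at the same time, and ZCN would have verified $u$ within the same iteration.

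The run is therefore that of SBB in Section III with exceptional set $\mathcal B$ and suitable verification times. It stalls within $n+1$ iterations. There are thus $\exp(O(\log^2n))$ choices for a set of size at most $\log n$ together with its times. A union bound over these choices, using Theorem 1 with exceptional nodes, proves (2).

The last assertion follows as in Corollary 1, because D1CN and ZCN are both exhausted at termination. ∎

## VI. Numerical Example

For SBB on $(3,6)$ graphs, [4] reports a threshold of $0.2574$ from its recursion and $0.2591$ from numerical integration of the equations of [6]. Its simulations favor the first value. We can now exclude the second.

Suppose $0<\xi\le\alpha$ and $\alpha H_d(\xi,w)\ge\xi$, where $w=\xi+(1-\alpha)\psi(\alpha,\xi,\xi)^d$. Then Lemma 1 gives $x_\ell\ge\xi$ for all $\ell$. For $\alpha=0.258$ and $\xi=0.19$, we find, to four decimals,
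$$\varphi(\xi)=0.6513,\quad\psi=0.4779,\quad w=0.3595,\quad\varphi(w)=0.8922,\quad\alpha H_2=0.1904>\xi.$$
Thus $\alpha^*\le0.258$. At $\alpha=0.259$, success is exponentially unlikely, however many iterations are allowed.

## Appendix I. Exposure of the Sensing Graph

In Appendices I–III, the support is fixed and has size $\alpha n$, and $|\mathcal B|\le\delta n$. We write $a\approx b$ for $|a-b|=O(\delta)$, uniformly in $\ell$ and $\alpha$. We prove (5) with $O(\delta)$ in place of $\delta$, which gives Lemma 2 after rescaling $\delta$. We may assume $\delta\ge n^{-1/2}$, since otherwise the probability bound is trivial.

### A. General Setup

Color the sockets of nonzero variable nodes red and the other variable sockets blue. Give each check socket the color of its partner, and reveal these colors. The red check sockets form a uniform subset of size $\alpha N$. Given this subset, the red and blue matchings are independent and uniform.

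A socket is *free* until its partner is revealed. Let $R$ and $L$ be the numbers of free red and free blue sockets on either side. Let $i_c$ and $j_c$ be the corresponding numbers at check $c$.

In one *step*, we select a free socket and reveal its partner, which is uniform among the free sockets of that color on the other side. Iteration $\ell\ge1$ consists of four possibly empty phases.

1. Expose all free blue sockets of checks with no neighbor in $\mathcal K_\ell$.
2. Expose all free sockets of zero nodes outside $\Delta_\ell$.
3. Expose the free red socket of every check with $i_c=1$. For LM, do this only if also $j_c=0$. Call these edges *marked*.
4. Expose all free sockets of nonzero nodes outside $\mathcal K_{\ell+1}$.

These choices depend only on revealed information, as the following induction shows. When iteration $\ell$ begins, $\mathcal K_\ell$ is known and all other nonzero nodes are fully exposed. So a check meets $\mathcal K_\ell$ exactly when $i_c\ge1$ or it has a marked edge to $\mathcal K_\ell$. A check with a marked edge has $i_c=0$.

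After phase 1, a nonexceptional zero node is in $\Delta_\ell$ exactly when it has no exposed edge. After phase 2, for every check meeting $\mathcal K_\ell$, the number $j_c$ counts its edges to $\Delta_\ell$. After phase 3, the marked edges at $\mathcal K_\ell$ are exactly its lone edges (for LM, its pendant edges). Thus $\mathcal K_{\ell+1}$ is known.

We use four *clocks* $q,z,p,x$, with initial values $1,1-\alpha,1,\alpha$. They run in phases $1,2,3,4$, respectively. Each step multiplies the running clock by $1-1/P$, where $P$ is the current value of $L$ in phases 1–2 and of $R$ in phases 3–4. At all times,
$$R=Nxp,\qquad L=Nzq. \tag{7}$$

### B. The Statistics

In this subsection, exceptional nodes are omitted from all counts of variable nodes. Let $u_v$ be the number of unmarked sockets of a nonzero node $v$. Put $h=d_v-t+1$ for XH and $h=d_v$ otherwise. A node with $u_v\ge h$ is unverified, so its unmarked sockets are free.

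Among the pairs of nonnegative integers with $i+j\le d_c$, let $\mathcal T$ consist of those with $i\ge2$. For LM, include also the pairs $(1,j)$ with $j\ge1$. We track the following statistics.

| Statistic | Range | Target |
|---|---|---|
| $S_k=\sum_v\binom{u_v}{k}$ | $h\le k\le d_v$ | $n\alpha\binom{d_v}{k}p^k$ |
| $U$, the number of zero nodes with no exposed edge | | $n(1-\alpha)q^{d_v}$ |
| $M_{ij}=\sum_c\binom{i_c}{i}\binom{j_c}{j}$ | $(i,j)\in\mathcal T$ | $m\binom{d_c}{i}\binom{d_c-i}{j}x^iz^j$ |
| $Q_j=Y_j+d_vSM_{1j}/R$ (SBB only) | $1\le j\le r$ | $N\alpha\binom rjp^dz^j$ |

In the last row, $S=S_{d_v}$, the fraction is $0$ when $R=0$, and
$$Y_j=\sum_v\binom{j_{c(v)}}{j}.$$
This sum is over the nonzero nodes with exactly one marked edge, and $c(v)$ is the check on that edge. A node contributing to $Y_j$ has $j_{c(v)}\ge1$. It is therefore unverified and has $d$ free sockets.

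**Lemma 4.** *With probability at least $1-Ce^{-c\delta^2n}$, the following statements hold.*

*(a) Every statistic in the table is within $O(\delta n)$ of its target at all times. Initially, this holds for all $M_{ij}$.*

*(b) If $x$ changes from $x'>0$ to $x''$ during any one phase 4, then $M_{11}$ is multiplied by $x''/x'$ during that phase, up to an additive error $O(\delta n)$.*

*Proof.* Initially, $M_{ij}$ has mean within $O(1)$ of its target. Exchanging the colors of two sockets changes it by $O(1)$. Azuma's inequality for a random permutation gives the initial bound. The initial bounds for $S_k$, $U$ and $Q_j$ then follow from $|\mathcal B|\le\delta n$.

Let $T$ be a statistic in the table, and let $e$ be the exponent of the running clock in its target. Each step changes $T$ by $O(1)$, and $T=O(P)$ whenever $e\ge1$. For $Q_j$, these facts use $d_vS\le R$ and $M_{1j}=O(R)$. We claim that its value $T'$ after the step satisfies
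$$\mathbb E[T'\mid\text{past}]=(1-e/P)T+O(1/P). \tag{8}$$

The statistics $S_k$, $U$ and $M_{ij}$ count sets of free sockets. None of these sets contains the selected socket, by the choice of $h$ and $\mathcal T$. Each contains exactly $e$ of its $P$ possible partners. So (8) holds for them without error.

Consider $Q_j$. Phase 1 affects none of its terms. In phase 2, $S$ and $R$ are fixed, while $Y_j$ and $M_{1j}$ are multiplied in expectation by $1-j/L$. In phases 3 and 4, (8) is trivial if $R=1$, so let $R\ge2$. In phase 4, $Y_j$ and $S$ are fixed, and $\mathbb E[M'_{1j}]/(R-1)=M_{1j}/R$.

In phase 3, put $\omega=\binom{j_c}{j}$ for the selected check $c$. Then $M'_{1j}=M_{1j}-\omega$, and
$$\mathbb EY'_j=\Big(1-\frac dR\Big)Y_j+\omega\frac{d_vS}{R},\qquad \frac{\mathbb ES'}{R-1}=\frac SR\Big(1-\frac d{R-1}\Big).$$
The leading terms in $\omega$ cancel, leaving
$$\mathbb EQ'_j=\Big(1-\frac dR\Big)Y_j+\frac{d_vS}{R}\Big(M_{1j}-d\,\frac{M_{1j}-\omega}{R-1}\Big)=\Big(1-\frac dR\Big)Q_j+O(1/R).$$
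This proves (8).

Index the steps by $k$ and put $\lambda_k=(1-1/P_k)^{e_k}\in[0,1]$, with $0^0=1$. By (8),
$$T_{k+1}=\lambda_kT_k+\xi_k+O(1/P_k),$$
where the $\xi_k$ are bounded martingale differences. There are at most $N$ steps, and $\sum_k1/P_k=O(\log n)=O(\delta n)$. By the maximal form of Azuma's inequality, all partial sums of the $\xi_k$ have absolute value at most $\delta n$, except with probability $2e^{-c\delta^2n}$.

For any $a<b$, the weights $\pi_k=\prod_{k<i<b}\lambda_i$ lie in $[0,1]$ and are nondecreasing in $k$. Summation by parts gives $|\sum_{a\le k<b}\pi_k\xi_k|\le2\delta n$. This is a pathwise bound, so the weights need not be adapted. Therefore
$$T_b=T_a\prod_{a\le k<b}\lambda_k+O(\delta n)\qquad\text{for all }a<b.$$
Taking $a=0$ proves (a). For (b), note that $M_{11}$ satisfies (8) with $e=1$ in phase 4. Apply the same argument with $\xi_k=0$ outside phase 4. ∎

### C. Counting Free Sockets

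From now on we work on the event of Lemma 4. The set $\mathcal T$ is closed upward. By triangularity, every function $F$ supported on $\mathcal T$ is a linear combination of the functions $\binom{\cdot}{i}\binom{\cdot}{j}$ with $(i,j)\in\mathcal T$. Hence, for each fixed such $F$,
$$\frac1m\sum_cF(i_c,j_c)\approx\mathbb EF(I,J), \tag{9}$$
where $(I,J)$ are multinomial counts from $d_c$ trials with probabilities $x,z$. Similarly, if $F$ vanishes below $h$, then
$$\frac1n\sum_vF(u_v)\approx\alpha\,\mathbb EF(\mathrm{Bin}(d_v,p)). \tag{10}$$

Let $q_\ell,z_\ell,p_\ell,x_\ell$ be the clocks at the end of phase 3 of iteration $\ell$. Put $q_0=x_0=\psi_0=1$ and $z_0=1-\alpha$. Note that $x_1=\alpha$. Define $\psi_\ell,w_\ell$ by (3). We will show that this sequence $(x_\ell)$ satisfies Lemma 2.

After phase 2, $L=d_vU+O(|\mathcal B|)$. By (7),
$$z_\ell q_\ell\approx(1-\alpha)q_\ell^{d+1}. \tag{11}$$
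For LM and SBB, we will also establish
$$z_{\ell-1}q_\ell\approx z_{\ell-1}\psi_\ell. \tag{12}$$
For $\ell=1$, (12) follows from the initial values of the $M_{ij}$. Indeed, $L=\sum_cj_c\mathbf 1\{i_c\ge1\}$ after the first phase, and $\psi_1=\varphi(\alpha)$.

**Lemma 5.** *If (12) holds at indices $1,\dots,\ell$ with a common constant, then $\psi_\ell\,|x_\ell+z_\ell-w_\ell|=O(\delta)$.*

*Proof.* Let $C_0\delta$ bound the errors in (11) and (12). The sequence $\nu_k=\max(q_k,\psi_k)$ is nonincreasing. Choose a large constant $C_1$. We show by induction on $k\le\ell$ that, as long as $(1-\alpha)\nu_k^{d+1}\ge C_1\delta$,
$$z_k\ge2^{-d-1}(1-\alpha)\nu_k^d.$$
This is true for $k=0$. If it holds at $k-1$, then (12) gives
$$(1-\alpha)\nu_k^d|q_k-\psi_k|\le2^{d+1}C_0\delta. \tag{13}$$
For large $C_1$, this forces $q_k\ge\nu_k/2$. Then (11) gives $z_k\ge(1-\alpha)q_k^d/2$, completing the induction.

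At index $\ell$, either (13) holds or $(1-\alpha)\nu_\ell^{d+1}<C_1\delta$. In both cases, $(1-\alpha)q_\ell^{d+1}\approx(1-\alpha)\psi_\ell^{d+1}$. Since $z_\ell\le z_{\ell-1}$, we conclude that
$$z_\ell\psi_\ell\approx z_\ell q_\ell\approx(1-\alpha)\psi_\ell^{d+1}=\psi_\ell(w_\ell-x_\ell).\qquad∎$$

## Appendix II. Details of the Analysis for Genie, XH and LM

Subsections A and B apply to SBB as well.

### A. The Marking Phase

Put $\hat p_\ell=\varphi(w_\ell)$ for LM and $\hat p_\ell=\varphi(x_\ell)$ otherwise. Then $x_\ell\le\hat p_\ell\le Cx_\ell$. We claim that
$$x_\ell p_\ell\approx x_\ell\hat p_\ell\qquad\text{for all }\ell\ge1. \tag{14}$$
Except for LM, we have $R=\sum_ci_c\mathbf 1\{i_c\ge2\}$ after phase 3, and (14) follows from (7) and (9).

For LM, a check with a marked edge has no free blue socket. So $L=\sum_cj_c\mathbf 1\{i_c\ge1\}$ after phase 1, and (9) gives (12) for every $\ell$. After phase 3, $R=\sum_ci_c\mathbf 1\{(i_c,j_c)\ne(1,0)\}$. Thus $x_\ell p_\ell\approx x_\ell\varphi(x_\ell+z_\ell)$. Since $\psi_\ell\ge x_\ell$ for LM, Lemma 5 gives (14).

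### B. Iterations with Few Unverified Nodes

Call $\ell\ge1$ *live* if $x_\ell^2\ge C_2\delta$, where $C_2$ is twice the constant in (14). The live indices form an initial segment. For these indices,
$$p_\ell=\Theta(x_\ell),\qquad |p_\ell-\hat p_\ell|=O(\delta/x_\ell).$$
Replacing $p_\ell$ by $\hat p_\ell$ in a fixed polynomial without a linear term therefore costs $O(\delta)$. So does replacing it in $x_{\ell+1}p_\ell$.

If $\ell$ is not live, then $x_\ell x_{\ell+1}$ and $H_k(x_\ell,w_\ell)$ are $O(\delta)$. Every nonexceptional node of $\mathcal K_{\ell+1}$ has a free socket after phase 3. Hence $\beta^{(\ell+1)}\le d_vx_\ell p_\ell+\delta=O(\delta)$, by (14). This proves (5) for such $\ell$.

### C. Live Iterations

For the Genie, XH and LM, a nonexceptional nonzero node belongs to $\mathcal K_{\ell+1}$ exactly when $u_v\ge h$ after phase 3. Count these nodes and their free sockets after phase 4. By (7) and (10),
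$$\beta^{(\ell+1)}\approx\alpha\Gamma_{d+1}(p_\ell,p_\ell),\qquad x_{\ell+1}p_\ell\approx\alpha p_\ell\Gamma_d(p_\ell,p_\ell).$$
For live $\ell$, replace $p_\ell$ by $\hat p_\ell$. Since $\Gamma_k(\hat p_\ell,\hat p_\ell)=H_k(x_\ell,w_\ell)$ and $\hat p_\ell\ge x_\ell$, we obtain (5). This proves Lemma 2 for these three algorithms. ∎

## Appendix III. Details of the Analysis for SBB

Fix a live $\ell$. Abbreviate $x=x_\ell$, $z=z_\ell$, $p=p_\ell$, and put $y=\alpha\varphi(x)^d$. In this appendix, $(I,J)$ are multinomial counts from $r$ trials with probabilities $x,z$.

### A. Nodes with One Marked Edge

Let $F$ be a fixed function on $\{0,\dots,r\}$ with $F(0)=0$. At the end of phase 3, define $M_F=\sum_{c:\,i_c\ge1}i_cF(j_c)$ and $Y_F=\sum_vF(j_{c(v)})$. The latter sum is over the nonexceptional nodes with exactly one marked edge.

At this time no check has $i_c=1$, so (9) gives $M_F/N\approx x\,\mathbb E[F(J);I\ge1]$. Both $M_F/R$ and $p^d/x$ are bounded. Using (7),
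$$\frac{d_vSM_F}{NR}\approx\alpha p^{d+1}\frac{M_F}{R}=\frac{\alpha p^d}{x}\frac{M_F}{N}\approx\alpha p^d\,\mathbb E[F(J);I\ge1].$$
A linear combination of the statistics $Q_j$ gives
$$\frac1N\Big(Y_F+\frac{d_vSM_F}{R}\Big)\approx\alpha p^d\,\mathbb EF(J).$$
Subtracting, we obtain $Y_F/N\approx y\,\mathbb E[F(J);I=0]$. Let $V$ denote $Y_F$ for $F(j)=\mathbf 1\{j\ge1\}$. This choice and the choice $F(j)=j$ yield
$$V/N\approx y\,[\varphi(x+z)-\varphi(x)],\qquad Y_1/N\approx ryz(1-x)^{r-1}. \tag{15}$$

The nonexceptional nodes of $\mathcal K_{\ell+1}$ are those counted by $S$ or $V$. After phase 4, $R=d_vS+dV+O(|\mathcal B|)$. Consequently,
$$\begin{aligned}\beta^{(\ell+1)}&\approx y\varphi(x)+(d+1)\,y\,[\varphi(x+z)-\varphi(x)],\\ \varphi(x)\,x_{\ell+1}&\approx y\varphi(x)+d\,y\,[\varphi(x+z)-\varphi(x)].\end{aligned} \tag{16}$$

### B. Verification of Zero Nodes

We next prove (12) at index $\ell+1$. After phase 1 of iteration $\ell+1$, all free blue sockets lie at checks that meet $\mathcal K_{\ell+1}$. Since $\mathbf 1\{i\ge1\}=i-(i-1)_+$,
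$$L=M_{11}-\sum_c(i_c-1)_+\,j_c+Y_1+O(|\mathcal B|).$$
The value of $Y_1$ has not changed since (15). At the end of phase 3 of iteration $\ell$, we had $M_{11}/N\approx rxz[1-(1-x)^{r-1}]$. Phase 1 does not change $M_{11}$, so Lemma 4(b) now gives
$$M_{11}/N\approx rx_{\ell+1}z\,[1-(1-x)^{r-1}].$$
By (9),
$$\frac1N\sum_c(i_c-1)_+\,j_c\approx z\,[rx_{\ell+1}-\varphi(x_{\ell+1})].$$
Combining the three terms with (7),
$$zq_{\ell+1}\approx z\big[\varphi(x_{\ell+1})-r(x_{\ell+1}-y)(1-x)^{r-1}\big].$$

If $x_{\ell+1}\ge y$, the bracket equals $\psi_{\ell+1}$. Otherwise, (16) gives $y[\varphi(x+z)-\varphi(x)]=O(\delta)$. Since $\varphi(x+z)-\varphi(x)\ge z(1-x)^{r-1}$, inserting the positive part then changes the right side by $O(\delta)$. Thus (12) holds at $\ell+1$.

This derivation used neither Lemma 5 nor (12) at earlier indices. Its constant is therefore independent of $\ell$.

### C. Completion of the Proof

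Relation (12) now holds at every live index, so Lemma 5 applies. By Lemma 1(b), $y=O(x^2)=O(\psi_\ell)$. We may thus replace $x+z$ by $w_\ell$ in (16) at a cost of $O(\delta)$. This gives
$$\beta^{(\ell+1)}\approx\alpha H_{d+1}(x,w_\ell),\qquad\varphi(x)\,x_{\ell+1}\approx\varphi(x)\,\alpha H_d(x,w_\ell).$$
Since $\varphi(x)\ge x$, (5) follows. The indices that are not live were treated in Appendix II-B, so Lemma 2 is proved. ∎

## Appendix IV. Details of the Comparison of Orbits

Consider two orbits of densities $\alpha\le\alpha'$. Put $\theta=\alpha'-\alpha$ and $e_\ell=(x_\ell-x'_\ell)_+$, so that $e_0=e_1=0$.

### A. Propagation of the Order

We have $w_1\le w'_1$, because $w_1=1-(1-\alpha)(1-\varphi(\alpha)^d)$. Suppose that $x_\ell\le x'_\ell$ and $w_\ell\le w'_\ell$, and that $x_{\ell+1},x'_{\ell+1}$ obey (4) with errors at most $\rho$. With $\gamma=H_d(x'_\ell,w'_\ell)$,
$$x'_{\ell+1}-x_{\ell+1}\ge\theta\gamma-2\rho.$$
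If the right side is nonnegative, then $\psi_{\ell+1}\le\psi'_{\ell+1}\le\varphi(x'_\ell)$, and so
$$w'_{\ell+1}-w_{\ell+1}\ge\theta\big(\gamma-\varphi(x'_\ell)^d\big)-2\rho.$$
For $\rho=0$, both right sides are nonnegative. Induction proves the monotonicity in Lemma 1(c). For the Genie and XH, $H_k$ does not depend on $w$, and the first inequality needs no assumption on $w_\ell$.

### B. Proof of Lemma 3

We will choose a small constant $\eta$ first and $A$ afterwards. Note that $\delta\le\theta$. We may assume $\theta\le\eta$, since otherwise the conclusion holds with $C=1/\eta$.

Compare the arguments of $\psi$ and $H_k$ in the two orbits with their coordinatewise minima. Lemma 1 gives $(w_\ell-w'_\ell)_+\le C(e_{\ell-1}+e_\ell+\theta)$ and then
$$H_k(x_\ell,w_\ell)-H_k(x'_\ell,w'_\ell)\le C\min\{x_\ell,\,1-\min(x_\ell,x'_\ell)\}\,(e_{\ell-1}+e_\ell+\theta). \tag{17}$$
By (5), (17) and $x_\ell\le x_{\ell-1}$, it suffices to prove that $x_\ell e_\ell\le5\theta$ for all $\ell$.

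*Case 1: $\alpha'>1-\eta$.* Both densities are at least $1-2\eta$. For small $\eta$, if $x_\ell\ge1-5\eta$, then
$$x_{\ell+1}\ge\alpha\varphi(x_\ell)^d-2\delta\ge1-4\eta-25d\eta^2\ge1-5\eta. \tag{18}$$
Thus both orbits stay above $1-5\eta$. By (5) and (17),
$$e_{\ell+1}\le C\eta(e_{\ell-1}+e_\ell+\theta)+4\delta.$$
For small $\eta$, induction gives $e_\ell\le5\theta$.

*Case 2: $\alpha'\le1-\eta$.* Let $\ell_0\le\infty$ be the first index with $x_{\ell_0}<\eta$. We show that $e_\ell=0$ for $\ell\le\ell_0$ by the induction of Subsection A.

At a step $\ell<\ell_0$, we have $x'_\ell\ge x_\ell\ge\eta$. We may thus take $\rho=\delta/\eta$, and $\gamma\ge\eta^d$. For LM and SBB, Lemma 1(b) gives $w'_\ell-x'_\ell\ge\eta^{2d+1}$. Since $\varphi(w)-\varphi(x)\ge(w-x)^r$,
$$\gamma-\varphi(x'_\ell)^d\ge[\varphi(w'_\ell)-\varphi(x'_\ell)]\,\varphi(x'_\ell)^{d-1}\ge\kappa,\qquad\kappa:=\eta^{(2d+1)r+d-1}.$$
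With $A=2/(\eta\kappa)$, the required right sides in Subsection A are nonnegative. The order is therefore preserved up to $\ell_0$.

Now let $\ell\ge\ell_0$, and assume $x_ke_k\le5\theta$ for all $k\le\ell$. The right side of (17) is then $O(\theta)$. If $x'_\ell\ge x_\ell/2$, then (5) gives
$$x_\ell e_{\ell+1}\le C\eta\theta+3\delta.$$
If $x'_\ell<x_\ell/2$, then $x_\ell^2\le2x_\ell e_\ell\le10\theta$, and
$$x_\ell e_{\ell+1}\le x_\ell x_{\ell+1}\le Cx_\ell^3+\delta\le10C\eta\theta+\delta.$$
The constants here do not depend on $\eta$ or $A$. For small $\eta$, both bounds are at most $5\theta$. Since $x_{\ell+1}\le x_\ell$, the induction is complete. ∎
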